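\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}

\title{Accurate Community Detection in the Stochastic Block Model:\\ An Elementary Proof via Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yun and Proutiere bounded the number of vertices misclassified by the Spectral Partition algorithm in the Stochastic Block Model with finitely many communities of linear size and diverging average degree. Their bound has an explicit exponent, determined by the two smallest communities. We give a short proof of this theorem, for the same algorithm, from first principles. Randomness is used twice: in a union bound on edge counts, and in a Chernoff bound for a single vertex. The rest of the proof is deterministic. It needs no Feige--Ofek spectral bound, no peeling of the graph, and no sample splitting or leave-one-out argument. It also reduces the second-order term of the theorem from $np/\log (np)$ to $\sqrt{np}\,\log^2 (np)$, where $n$ is the number of vertices and $p$ the edge probability within communities, and removes the sparsity assumption.
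\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) is the usual test case for algorithms that look for communities in a graph. A set $V$ of $n$ vertices is split into $K\ge2$ hidden communities $V_1,\dots,V_K$, with $|V_k|=\alpha_kn$. The number $K$ and the proportions $0<\alpha_1\le\dots\le\alpha_K$ do not depend on $n$. Edges between distinct vertices appear independently, with probability $p$ if the endpoints share a community and $q$ otherwise. Our standing assumptions are that $p\ge(1+\epsilon)q$ for a fixed $\epsilon>0$, and that $d=np$ tends to infinity, however slowly. A partition $(\hat V_k)$ misclassifies the vertices of $\bigcup_k(V_k\setminus\hat V_k)$, where its parts are labelled so as to make this set smallest. Define
\begin{equation}\label{eq:I}
I=n\Big(\alpha_1p+\alpha_2q-(\alpha_1+\alpha_2)\,p^{\frac{\alpha_1}{\alpha_1+\alpha_2}}q^{\frac{\alpha_2}{\alpha_1+\alpha_2}}\Big).
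\end{equation}
For $p=o(1/\log^2n)$ and $s=o(n)$, \citet[Theorem 1]{YP} showed that Spectral Partition misclassifies fewer than $s$ vertices with high probability (that is, with probability tending to one) as soon as
\begin{equation}\label{eq:YP}
I-\frac{d}{\log d}\ge\log\frac ns .
\end{equation}

We prove this result by an elementary argument. All three steps of the algorithm are controlled by one property of the graph: on any set of $m$ vertices, edge counts are within $O(m\sqrt d)$ of their means. When this property holds, the algorithm makes at most $2|B|$ errors, provided that $B$ is small. Here $B$ is the set of vertices that have a large degree or no clear preference for their own community. A Chernoff bound gives $\Ex|B|\le ne^{-I+o(d/\log d)}$, and the theorem follows from Markov's inequality.

The main simplification concerns the spectral step. The customary tool there is the sharp bound $O(\sqrt d)$ on the norm of the trimmed noise matrix, which is a substantial theorem in itself. We show that the crude bound $O(d^{3/4})$ is enough, and this bound follows from the edge counts in a few lines. Beyond elementary inequalities, the only result we quote is Weyl's inequality for singular values.

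\section{Previous Results}

{\bf The Original Proof.} The argument of \citet{YP} has five components.
(i) It imports the $O(\sqrt d)$ norm bound from \citet{CO}. That bound rests on the analysis of light and heavy pairs in \citet{FO}.
(ii) It imports the analysis of the clustering step from \citet{YPa}.
(iii) It derives the exponent by estimating a double sum of binomial probabilities.
(iv) It builds, by a peeling process, a large set whose vertices have few neighbours outside the set.
(v) It uses the norm bound again to show that errors die out inside that set.
We dispense with (i) and (iv), prove what is needed of (ii), and replace (iii) by one integral. Step (v) becomes an edge count.

\medskip\noindent
{\bf Exact Detection and Exponential Rates.} For two equal communities, the threshold for exact detection is due to \citet{ABH} and \citet{MNS}. Exponential error rates have since been obtained for several other algorithms. \citet{GMZZ} refine $n$ leave-one-out initializations. \citet{LZ} study the same improvement step as Spectral Partition, with an unspecified constant in the exponent of their Theorem 4.1. \citet{Zhang} finds the exponent of spectral clustering with no improvement step. Most recently, \citet{LWY} and \citet{Zhou} treat likelihood-based updates in general block models, and reach conclusions that we do not address. For slowly growing degrees, the spectral step in each of these works relies on an $O(\sqrt d)$ norm bound for a trimmed or regularized matrix.

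\medskip\noindent
{\bf Proof Techniques.} Most of our tools are known. Lemma~\ref{lem:disc} is a block-model form of the classical fact that random graphs are jumbled in the sense of \citet{Th}. The level-set argument in Lemma~\ref{lem:trim} is a crude version of the converse to the expander mixing lemma of \citet{BL}. Splitting a projected column into signal and noise goes back to \citet{McS}, and \citet{MZ} control the noise by comparing the projection with a polynomial in the adjacency matrix. Lemma~\ref{lem:spect} follows the usual lines \citep{YPa,LR}. Error recursions like that of Lemma~\ref{lem:improve} appear in \citet{LZ} and \citet{GZ}. Obtaining contraction from edge counts in small sets goes back at least to \citet{AK}; see \citet[Appendix F]{GFL} for a recent instance. What we add is the $\ell_1$ estimate of Lemma~\ref{lem:embed}, which makes the sharp norm bound unnecessary, and the treatment of the exponent through formula~\eqref{eq:int}. To our knowledge, neither has been used for this theorem before.

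\section{The Spectral Algorithm and Its Performance}

Let $A$ be the adjacency matrix, let $e(v,S)=\sum_{w\in S}A_{vw}$, and let $\hat p=n^{-2}\sum_{v,w\in V}A_{vw}$. For a matrix $M$, we write $M_v$ for its column indexed by the vertex $v$, and $M_\Gamma$ for its principal submatrix indexed by the set $\Gamma$. Logarithms are natural, and $L=\lfloor\log n\rfloor$.

Algorithms~\ref{alg:main} and~\ref{alg:spec} restate the pseudo-code of \citet{YP}. There are three steps.\\
{\bf 1. Trimming} sets aside the vertices whose degree exceeds $5K$ times the average.\\
{\bf 2. Spectral decomposition} covers the columns of a rank-$K$ approximation greedily by $K$ balls. It tries $L$ radii and keeps the best fit.\\
{\bf 3. Improvement} repeatedly sends every vertex to the part to which it is most densely connected.\\
Ties may be broken in any way, and the mean of an empty set may be given any value.

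\begin{algorithm}[ht]
\caption{Spectral Partition}\label{alg:main}
\begin{algorithmic}
\STATE {\bf 1.} $\Gamma\leftarrow\{v: e(v,V)\le5Kn\hat p\}$.
\STATE {\bf 2.} $(S^{(0)}_k)_{k\le K}\leftarrow$ the partition of $\Gamma$ returned by Algorithm~\ref{alg:spec}.
\STATE {\bf 3.} For $t=1,\dots,L$: put each $v\in V$ in $S^{(t)}_k$, for a $k$ maximizing $e(v,S_k^{(t-1)})/|S_k^{(t-1)}|$.
\STATE {\bf Output:} $(S_k^{(L)})_{k\le K}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Spectral decomposition}\label{alg:spec}
\begin{algorithmic}
\STATE $\hat A\leftarrow$ the rank-$K$ truncated singular value decomposition of $A_\Gamma$.
\FOR{$i=1,\dots,L$}
\STATE For $v\in\Gamma$, form the ball $Q_{i,v}=\{w\in\Gamma:\|\hat A_w-\hat A_v\|^2\le i\hat p/100\}$.
\FOR{$k=1,\dots,K$}
\STATE $T_{i,k}\leftarrow$ a largest set of the form $Q_{i,v}\setminus\bigcup_{l<k}T_{i,l}$.
\STATE $\xi_{i,k}\leftarrow$ the mean of $\hat A_w$ over $w\in T_{i,k}$.
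\ENDFOR
\STATE Add each remaining $v\in\Gamma$ to the set $T_{i,k}$ whose centre $\xi_{i,k}$ is nearest to $\hat A_v$.
\STATE $r_i\leftarrow\sum_k\sum_{v\in T_{i,k}}\|\hat A_v-\xi_{i,k}\|^2$.
\ENDFOR
\STATE {\bf Output:} $(T_{i^\star,k})_{k\le K}$, where $i^\star$ minimizes $r_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $p\ge(1+\epsilon)q$ and $d=np\to\infty$. Suppose that $s=s(n)>0$ satisfies
\[
I-\sqrt d\,\log^2d\ \ge\ \log\frac ns
\]
for all large $n$. Then, with high probability, Spectral Partition misclassifies fewer than $s$ vertices.
\end{theorem}

Since $\sqrt d\log^2d\le d/\log d$ for large $d$, the hypothesis is implied by \eqref{eq:YP}, so the theorem contains that of \citet{YP}. We shall see in \eqref{eq:int} that $I=\Theta(d)$. Hence the hypothesis also holds whenever $s=o(n)$ and $\liminf I/\log(n/s)>1$.

As an illustration, take two equal communities with $p=a\log n/n$ and $q=b\log n/n$, so that $I=(\frac{a+b}2-\sqrt{ab})\log n$. For $x\in[0,1)$, there are fewer than $n^x$ errors if $\frac{a+b}2-\sqrt{ab}>1-x$. The case $x=0$ is exact detection.

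\appendix
\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preliminaries}

Throughout, $n$ is large, and implied constants depend only on $K$, $\epsilon$ and the $\alpha_k$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\one_S$ the indicator vector of $S$. Weyl's inequality states that the $j$-th largest singular values of two matrices $M,M'$ differ by at most $\|M-M'\|$.

Let $P_{vw}=p$ if $v$ and $w$ share a community (including $v=w$), and $P_{vw}=q$ otherwise. Put $X=A-P$, $\beta=15\sqrt d$ and $\Gamma_k=V_k\cap\Gamma$.

\begin{lemma}\label{lem:disc}
With probability at least $1-4/n$,
\begin{equation}\label{eq:D}\tag{D}
|x^\top Xy|\le\beta|S|\quad\text{for all $S\subset V$ and all $x,y\in\{-1,0,1\}^V$ that vanish outside $S$.}
\end{equation}
\end{lemma}

Taking $S=V$, $y=\one_U$, and $x$ the sign vector of $X\one_U$, we see that \eqref{eq:D} implies
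\begin{equation}\label{eq:l1}
\|X\one_U\|_1\le\beta n\qquad\text{for every }U\subset V.
\end{equation}
The next three lemmas are deterministic. They cover the first two steps of the algorithm.

\begin{lemma}\label{lem:trim}
Under \eqref{eq:D}, $\hat p=\Theta(p)$, $|V\setminus\Gamma|=O(n/\sqrt d)$, and $\|X_\Gamma\|=O(d^{3/4})$.
\end{lemma}

\begin{lemma}\label{lem:embed}
Under \eqref{eq:D}, there are vectors $\mu_1,\dots,\mu_K$ such that, with $Y_v=\hat A_v-\mu_k$ for $v\in\Gamma_k$,
\[
\delta:=\min_{j\ne k}\|\mu_j-\mu_k\|=\Omega(\sqrt{pd}),\qquad
\sum_{v\in\Gamma}\|Y_v\|^2=O(d^{3/2}),\qquad
\sum_{v\in\Gamma}\|Y_v\|=O(n\sqrt p).
\]
\end{lemma}

The last estimate is the key one. Algorithm~\ref{alg:spec} only tries squared radii of order at most $p\log n$. The second estimate bounds a typical $\|Y_v\|^2$ by $O(p\sqrt d)$, which may be far larger. The third brings this down to $O(p)$, which is what the sharp norm bound would give.

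Let $\Err^{(t)}=\bigcup_k(V_k\setminus S_k^{(t)})$ be the set of errors after round $t$. The set $\Err^{(0)}$ includes $V\setminus\Gamma$.

\begin{lemma}\label{lem:spect}
There is a constant $c_0\ge2$ such that, under \eqref{eq:D}, $|\Err^{(0)}|\le c_0n/\sqrt d$ for a suitable labelling of the parts.
\end{lemma}

We keep this labelling in all later rounds. The improvement step compares the scores $f(v,S)=n\,e(v,S)/|S|$. Let $\tau=\sqrt d\log d$, and put a vertex $v\in V_k$ in the set $B$ if
\[
e(v,V)>3d\qquad\text{or}\qquad f(v,V_k)-f(v,V_j)\le\tau\ \text{ for some }j\ne k.
\]
Up to the choice of thresholds, these are the vertices that violate condition (H1) or (H2) of \citet{YP}. Their recursive condition (H3) has no counterpart here.

\begin{lemma}\label{lem:improve}
Under \eqref{eq:D}, if $|\Err^{(t)}|\le c_0n/\sqrt d$, then $|\Err^{(t+1)}|\le|B|+\frac13|\Err^{(t)}|$.
\end{lemma}

\begin{lemma}\label{lem:tail}
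We have $I=\Theta(d)$ and $\Ex|B|=O\big(n\exp(-I+\frac12\sqrt d\log^2d)\big)$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Let $s_0=n\exp(-I+\sqrt d\log^2d)$. Then $s_0\le s$ by hypothesis. By Lemma~\ref{lem:tail}, $s_0\le n/\sqrt d$ and $\Ex|B|=o(s_0)$. By Lemma~\ref{lem:disc} and Markov's inequality, with high probability both \eqref{eq:D} and $|B|<s_0/2$ hold. Assume that they do.

The bound $|\Err^{(t)}|\le c_0n/\sqrt d$ holds for $t=0$ by Lemma~\ref{lem:spect}. Lemma~\ref{lem:improve} preserves it, because $1+c_0/3\le c_0$. So the recursion applies in every round, and
\[
|\Err^{(L)}|\le\tfrac32|B|+3^{-L}n<\tfrac32|B|+\tfrac12 ,
\]
where we used $\log3>1$. If $B$ is empty, there are no errors. Otherwise there are at most $2|B|<s$. \qed

\subsection{Proof of Lemma~\ref{lem:disc}}

Fix $S,x,y$ with $|S|=m\ge1$. Then $x^\top Xy\le2Z+pm$, where
\[
Z=\sum_{\{v,w\}\subset S,\ v\ne w}\tfrac12(x_vy_w+x_wy_v)\,X_{vw}.
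\]
This sum has at most $m^2$ independent terms, with coefficients in $[-1,1]$. For $v\ne w$ and $|u|\le\theta$,
\[
\log\Ex e^{uX_{vw}}\le p(e^u-1-u)\le p\,\theta(e^\theta-1).
\]
Choose $\theta=\log(1+\frac n{m\sqrt d})$, so that $\log\Ex e^{\theta Z}\le\theta m\sqrt d$. By Markov's and Bernoulli's inequalities,
\[
\Pr\{Z>7m\sqrt d\}\le\Big(1+\frac n{m\sqrt d}\Big)^{-6m\sqrt d}\le\Big(1+\frac nm\Big)^{-6m}.
\]
There are $\binom nm9^m\le(25n/m)^m$ triples $(S,x,y)$ with $|S|=m$. Since $(1+n/m)^5\ge32n/m$ and $(1+n/m)^m\ge n$, the probability that $Z>7|S|\sqrt d$ for some triple is at most $\frac1n\sum_{m\ge1}(25/32)^m<4/n$. Outside this event, $x^\top Xy\le\beta|S|$ for all triples. Replacing $x$ by $-x$ gives \eqref{eq:D}. \qed

\subsection{Proof of Lemma~\ref{lem:trim}}

The row sums of $P$ are at most $d$, and their average is at least $d\sum_k\alpha_k^2\ge d/K$. By \eqref{eq:l1}, the average degree $n\hat p$ is within $\beta$ of this average. So $\hat p=\Theta(p)$, and the trimming threshold lies between $2d$ and $6Kd$. Each trimmed vertex contributes at least $d$ to $\|X\one_V\|_1$, whence $|V\setminus\Gamma|\le\beta n/d$. Each column $X_v$ with $v\in\Gamma$ satisfies $\|X_v\|_1\le7Kd$.

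Let $x$ be a unit vector supported on $\Gamma$. For $t>0$, let $x^t$ have entry $\operatorname{sgn}(x_v)$ where $|x_v|>t$, and $0$ elsewhere. Let $N(t)$ be the size of its support. Then
\[
x=\int_0^\infty x^t\,\mathrm dt,\qquad\int_0^\infty2tN(t)\,\mathrm dt=1 .
\]
For $t\le u$, the quantity $|(x^t)^\top Xx^u|$ is at most $\beta N(t)$ by \eqref{eq:D}, and at most $7Kd\,N(u)$ by the bound on columns. Put $\lambda=d^{1/4}$. Use the first bound when $u\le\lambda t$, and the second otherwise. As $X$ is symmetric,
\[
|x^\top Xx|\le2\int_0^\infty\!\!\int_t^{\lambda t}\beta N(t)\,\mathrm du\,\mathrm dt+2\int_0^\infty\!\!\int_0^{u/\lambda}7Kd\,N(u)\,\mathrm dt\,\mathrm du\le\beta\lambda+\frac{7Kd}\lambda .
\]
The right side is $O(d^{3/4})$. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}

In this proof, $A$, $P$ and $X$ stand for $A_\Gamma$, $P_\Gamma$ and $X_\Gamma$. By Lemma~\ref{lem:trim}, $\|X\|=O(d^{3/4})$ and $|\Gamma_k|=\Omega(n)$. Let $\nu_k$ be the common value of the columns $P_v$, $v\in\Gamma_k$. The matrix
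\[
P=\sum_k\nu_k\one_{\Gamma_k}^\top=q\one_\Gamma\one_\Gamma^\top+(p-q)\sum_k\one_{\Gamma_k}\one_{\Gamma_k}^\top
\]
has rank $K$, and its nonzero eigenvalues are at least $(p-q)\min_k|\Gamma_k|=\Omega(d)$. By Weyl's inequality, the $K$-th singular value $\sigma$ of $A$ is $\Omega(d)$, and $\|A-\hat A\|\le\|X\|$.

We have $\hat A=\Pi A$, where $\Pi$ is the orthogonal projection onto the span of $K$ eigenvectors of $A$ with largest absolute eigenvalues. Set $\mu_k=\Pi\nu_k$, so that $Y_v=\Pi X_v$.

\medskip\noindent{\bf First estimate.}
The matrix $P-\Pi P=(A-\hat A)-(X-\Pi X)$ has norm at most $2\|X\|=o(d)$. Applying it to $\one_{\Gamma_k}/|\Gamma_k|$ gives $\|\nu_k-\mu_k\|=o(d/\sqrt n)=o(\sqrt{pd})$. On the other hand, $\|\nu_j-\nu_k\|\ge(p-q)\sqrt{|\Gamma_k|}=\Omega(\sqrt{pd})$ for $j\ne k$.

\medskip\noindent{\bf Second estimate.}
As $\Pi$ has rank $K$, $\sum_v\|Y_v\|^2=\|\Pi X\|_F^2\le K\|X\|^2=O(d^{3/2})$.

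\medskip\noindent{\bf Third estimate.}
Expanding a vector $z$ in the eigenbasis of $A$ shows that $\sigma\|\Pi z\|\le\|\Pi Az\|\le\|Pz\|+\|\Pi Xz\|$. Take $z=X_v$ and sum over $v\in\Gamma$. By the formula for $P$ and the Cauchy--Schwarz inequality,
\[
\sigma\sum_v\|Y_v\|\le\sum_k\|\nu_k\|\,\|X\one_{\Gamma_k}\|_1+\sqrt n\,\|\Pi X^2\|_F\le Kp\sqrt n\cdot\beta n+\sqrt{Kn}\,\|X\|^2 .
\]
The last step uses $\|\nu_k\|\le p\sqrt n$ and \eqref{eq:l1}. Both terms on the right are $O(\sqrt n\,d^{3/2})$. Dividing by $\sigma$ gives $O(\sqrt{nd})=O(n\sqrt p)$. \qed

\subsection{Proof of Lemma~\ref{lem:spect}}

\noindent{\bf One radius has a small cost.}
Consider the run $i=\lfloor\log d\rfloor\le L$. Its balls have radius $\rho=\Theta(\sqrt{p\log d})=o(\delta)$. Call $C_k=\{v\in\Gamma_k:\|Y_v\|\le\rho/2\}$ the $k$-th cluster. By Lemmas~\ref{lem:trim} and~\ref{lem:embed}, the number $m$ of vertices in no cluster satisfies
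\[
m\le|V\setminus\Gamma|+\frac2\rho\sum_v\|Y_v\|=o(n).
\]
A ball centred at a vertex of $C_k$ contains $C_k$. No ball meets two clusters, since $3\rho<\delta$.

We claim that the $K$ greedily chosen sets meet $K$ different clusters. At each choice some cluster is still untouched, so the chosen set has at least $\alpha_1n-m>2m$ elements. It therefore meets some $C_k$. It has at most $m$ elements outside $C_k$, and by maximality it is at least as large as the part of $C_k$ still available. Hence it leaves at most $m$ elements of $C_k$ available. A later set meeting $C_k$ would have at most $2m$ elements, which is too few. This proves the claim.

The columns in the greedy set that meets $C_k$ are all within $3\rho$ of $\mu_k$, and so is their mean. Thus a vertex $v$ assigned to its nearest centre is within $\|Y_v\|+3\rho$ of that centre. A vertex in a greedy set is within $2\rho$ of its centre. Consequently
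\[
r_{i^\star}\le r_i\le\sum_v(\|Y_v\|+3\rho)^2=O(d^{3/2}+d\log d)=O(d^{3/2}).
\]

\noindent{\bf A small cost forces few errors.}
Let $\xi(v)$ be the centre assigned to $v$ in the run $i^\star$. Call $v\in\Gamma_k$ \emph{far} if $\|\xi(v)-\mu_k\|\ge\delta/2$. Since $\|\xi(v)-\mu_k\|^2\le2\|\xi(v)-\hat A_v\|^2+2\|Y_v\|^2$, the number of far vertices is at most
\[
\frac8{\delta^2}\Big(r_{i^\star}+\sum_v\|Y_v\|^2\Big)=O\Big(\frac{d^{3/2}}{pd}\Big)=O\Big(\frac n{\sqrt d}\Big).
\]
In particular, every $\Gamma_k$ has a vertex that is not far. So each of the $K$ disjoint open balls of radius $\delta/2$ around the $\mu_k$ contains one of the $K$ centres, and hence exactly one. Give the label $k$ to the centre near $\mu_k$. Then every vertex of $\Err^{(0)}$ is far or trimmed. \qed

\subsection{Proof of Lemma~\ref{lem:improve}}

Write $S_j=S_j^{(t)}$, $E=\Err^{(t)}$ and $F=\Err^{(t+1)}\setminus B$. The symmetric difference of $S_j$ and $V_j$ lies in $E$, so $|S_j|\ge\alpha_1n/2$. For $v\notin B$ and every $j$,
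\[
|f(v,S_j)-f(v,V_j)|\le\frac{n\,e(v,E)}{|S_j|}+\frac{3d\,n|E|}{|S_j||V_j|}\le\frac2{\alpha_1}e(v,E)+O(\sqrt d).
\]
A vertex $v\in F$ prefers its own community by more than $\tau$ under the true partition, yet it is misclassified. So the left side exceeds $\tau/2$ for some $j$. As $\sqrt d=o(\tau)$, this forces $e(v,E)\ge\alpha_1\tau/5$. Summing over $F$ and applying \eqref{eq:D} with $S=E\cup F$, we obtain
\[
\frac{\alpha_1\tau}5|F|\le\one_F^\top A\one_E\le p|E||F|+\beta|F|+\beta|E| .
\]
Both $p|E|$ and $\beta$ are $O(\sqrt d)=o(\tau)$. Hence $|F|\le|E|/3$ for large $n$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $\gamma=1/\alpha_1+1/\alpha_2$ and $\theta^\star=\gamma^{-1}\log(p/q)$, with $\theta^\star=\infty$ if $q=0$. Then
\begin{equation}\label{eq:int}
I=\int_0^{\theta^\star}g(u)\,\mathrm du,\qquad\text{where}\quad g(u)=ne^{-u/\alpha_1}\big(p-qe^{\gamma u}\big).
\end{equation}
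For $q=0$, both sides equal $\alpha_1d$. For $q>0$, integrate $g(u)=n(pe^{-u/\alpha_1}-qe^{u/\alpha_2})$, and note that $pe^{-\theta^\star/\alpha_1}$ and $qe^{\theta^\star/\alpha_2}$ both equal the weighted geometric mean in \eqref{eq:I}.

On the range of integration, $0\le g(u)\le de^{-2u}$, because $\alpha_1\le1/2$. Since $p\ge(1+\epsilon)q$, we also have $g(u)=\Omega(d)$ for $0\le u\le\log(1+\epsilon)/(2\gamma)$. Hence $I=\Theta(d)$ and $I\le d$.

Fix $v\in V_k$. A sum $W$ of independent Bernoulli variables satisfies $\Ex e^{uW}\le\exp((e^u-1)\Ex W)$ for all real $u$. Taking $u=1$ gives
\[
\Pr\{e(v,V)>3d\}\le e^{2d-3d}\le e^{-I}.
\]
Now fix $j\ne k$, and let $\theta=\min\{\theta^\star,\frac12\log d\}$. The variables $f(v,V_k)=e(v,V_k)/\alpha_k$ and $f(v,V_j)=e(v,V_j)/\alpha_j$ are independent, so
\[
\Pr\{f(v,V_k)-f(v,V_j)\le\tau\}\le e^{\theta\tau}\,\Ex e^{-\theta f(v,V_k)}\,\Ex e^{\theta f(v,V_j)}\le e^{\theta\tau+1-G}.
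\]
Here the term $1$ accounts for the absence of a loop at $v$, and
\[
G=\alpha_knp(1-e^{-\theta/\alpha_k})-\alpha_jnq(e^{\theta/\alpha_j}-1)=\int_0^\theta ne^{-u/\alpha_k}\big(p-qe^{(1/\alpha_k+1/\alpha_j)u}\big)\,\mathrm du .
\]
Since $\alpha_k\ge\alpha_1$, $1/\alpha_k+1/\alpha_j\le\gamma$ and $g(u)\ge0$, the integrand is at least $g(u)$. Therefore
\[
G\ge\int_0^\theta g(u)\,\mathrm du\ge I-\int_{\frac12\log d}^\infty de^{-2u}\,\mathrm du=I-\tfrac12 .
\]
Finally, $\theta\tau\le\frac12\sqrt d\log^2d$. Summing over $j$ and $v$ completes the proof. \qed

\end{document}
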